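# Completeness and Incompleteness of First-Order Containment Checking for Well-Designed SPARQL Queries with Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver SpeCS reduces SPARQL query containment to first-order validity, assuming that the super-query projects no variable away. We determine how far this assumption can be relaxed for literal-free, well-designed queries built from conjunction, `optional` and an outermost `select`, under set semantics. Let the super-query hide at most $k$ variables and use at most $m$ operators `optional`. A computable reduction to validity that is sound and complete over finite RDF graphs exists if and only if $k\le1$ or $km\le2$. Containment is 2EXPTIME-complete if $k=1$ and $m\ge2$, and is in $\Pi_2^p$ in the other cases that admit a reduction. In all remaining cases it is undecidable, already for one fixed super-query.

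## 1. Introduction

SPARQL is the standard language for querying RDF graphs. Many optimizations of SPARQL queries rest on *query containment*: on every graph, each answer of a sub-query $Q_1$ should be an answer of a super-query $Q_2$. Figure 1 gives an example. The variable `?y` is *hidden* there, i.e. it occurs in the pattern but is not selected.

```
Q1: select ?b ?e where {            Q2: select ?b ?e where {
      ?b a :Novel . ?b :author ?y         ?b :author ?y
      optional { ?y :email ?e } }         optional { ?y :email ?e } }
```
*Figure 1: $Q_1$ is contained in $Q_2$, which has one hidden variable and one `optional`.*

A containment procedure is *sound* if it confirms only true containments, and *complete* if it confirms all of them. Spasić and Vujošević Janičić [1] study these properties for SpeCS, which translates containment into first-order logic (FOL). They exclude hidden variables from $Q_2$, so Figure 1 is outside their setting. Their completeness proof also turns a countermodel into a dataset that may be infinite, whereas stored graphs are finite. We ask how many variables $Q_2$ can hide before the approach stops being complete for finite graphs.

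The exclusion comes from the closest earlier work, by Pichler and Skritek [4]. They prove that containment of well-designed queries is NP-complete when $Q_2$ has no projection, and undecidable when projection is unrestricted. Barceló et al. [5] continue this study under restrictions on treewidth and on the variables shared between parts of a query. Kaminski and Kostylev [6] use tilings to prove that subsumption is undecidable for a larger class of patterns. To our knowledge, no classification by the number of hidden variables was known.

In this paper we give one. Queries are well-designed and literal-free, and use only conjunction, `optional` and an outermost `select`. The sub-query is any such query. The super-query has at most $k$ hidden variables and at most $m$ operators `optional`.

| | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| $k=0$ | in $\Pi_2^p$ | in $\Pi_2^p$ | in $\Pi_2^p$ |
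| $k=1$ | in $\Pi_2^p$ | in $\Pi_2^p$ | 2EXPTIME-complete |
| $k=2$ | in $\Pi_2^p$ | in $\Pi_2^p$ | undecidable |
| $k\ge3$ | in $\Pi_2^p$ | undecidable | undecidable |

*Table 1: Containment over finite graphs (Theorems 4.6, 5.2 and 5.7). The first row is known [4] and the first column is elementary.*

In every decidable cell the reduction to FOL is complete. In every undecidable cell no sound and complete reduction exists, even for a fixed super-query.

The main work lies in the column $m=1$, which amounts to a sharp result about a *single* existential rule over triples, with constants allowed. With two body variables, query entailment is decidable and finite countermodels suffice. With three, a fixed rule over four binary predicates makes it undecidable. Undecidability for a single rule with an unrestricted body is due to Baget et al. [7].

**Overview of the paper.** Section 2 fixes the language. Section 3 models containment in FOL. Section 4 proves completeness and the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

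## 2. SPARQL and the Query Containment Problem

A *graph* is a set of triples over a countably infinite set of IRIs. We write $p(s,o)$ for the triple $(s,p,o)$. Our queries contain only IRIs and variables. Literals and blank nodes in the data can therefore be renamed to unused IRIs, and we ignore them.

### 2.1 Syntax and semantics

A *pattern* $P$ is a finite set of triples over IRIs and variables. A *match* of $P$ in $G$ is a mapping $h$ on $var(P)$ with $h(P)\subseteq G$. We use the standard tree form of well-designed queries [2, 3], which has one edge for each `optional`.

**Definition 2.1 (Query).** A query $Q$ consists of a rooted tree with a pattern $P_n$ at each node $n$, and a set $dv\subseteq var(Q)$ of selected variables. For each variable, the nodes that contain it are connected. Variables outside $dv$ are *hidden*.

A *subtree* $S$ contains the root and is closed under parents, and $P_S$ is the union of its patterns. A *child of $S$* is a node outside $S$ whose parent is in $S$. The set $new(n)$ consists of the variables of $P_n$ that do not occur at the parent of $n$.

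**Definition 2.2 (Evaluation).** The answers of $Q$ over $G$ are the restrictions to $dv$ of the mappings $h$ such that, for some subtree $S$,

- $h$ is a match of $P_S$ in $G$, and
- for no child $n$ of $S$ does $h$ extend to a match of $P_S\cup P_n$.

### 2.2 Containment

**Definition 2.3 (Containment).** We write $Q_1\sqsubseteq Q_2$ if, over every finite graph, each answer of $Q_1$ is an answer of $Q_2$. We write $Q_1\sqsubseteq_\infty Q_2$ if this holds over all graphs.

**Definition 2.4 (Class $\mathcal C(k,m)$).** For $k,m\in\mathbb N\cup\{\infty\}$, the class $\mathcal C(k,m)$ consists of the pairs $(Q_1,Q_2)$ in which $Q_2$ has at most $k$ hidden variables and at most $m$ edges.

## 3. Modeling Containment with Projections

The signature has one ternary predicate, a constant for each IRI of the queries, and no equality. A pattern is read as the conjunction of its triples. We rename the hidden variables of each query apart from the variables of the other.

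**Definition 3.1 (Formula $\Phi_X$).** Let $X\subseteq dv_2$. For a node $n$ of $Q_2$, put

$$In(n)=\exists\,(new(n)\setminus dv_2)\,\Big(P_n\wedge\bigwedge_{c\text{ child of }n}\big(In(c)\vee Out(c)\big)\Big),\qquad Out(n)=\neg\exists\,new(n)\,P_n,$$

with two exceptions:

- $In(n)=\bot$ if $new(n)\cap dv_2\not\subseteq X$;
- $Out(n)=\bot$ if a variable of $X$ is new at $n$ or at a descendant of $n$.

Then $\Phi_X=In(root)$. For $X\not\subseteq dv_2$, put $\Phi_X=\bot$.

**Definition 3.2 (Formulas $\Xi_S$ and $\Psi$).** For a subtree $S$ of $Q_1$, put

$$\Xi_S=P_S\wedge\bigwedge_{n\text{ child of }S}\neg\exists\,new(n)\,P_n\ \wedge\ \neg\Phi_{var(S)\cap dv_1},$$

and let $\Psi=\bigwedge_S\neg\exists\,var(S)\,\Xi_S$.

**Procedure 3.1 (Logical formulation of containment).** Confirm containment if and only if $\Psi$ is valid.

This extends the formula $\Psi$ of [1]. Unlike [1, Section 5], we do not split `optional` into a union and compare single disjuncts, since that step can lose containments. For example, `?x :p ?y` is contained in `?x :p ?y optional {?y :r ?x}`, but in neither of the two resulting disjuncts.

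The following lemma states what the procedure tests.

**Lemma 3.1.** *$\Psi$ is valid if and only if $Q_1\sqsubseteq_\infty Q_2$. It holds in all finite structures if and only if $Q_1\sqsubseteq Q_2$.*

*Proof.* Distribute the disjunctions in $\Phi_X$. This gives one disjunct for each subtree of $Q_2$ whose selected variables are exactly $X$, and that disjunct states the conditions of Definition 2.2. So $\Phi_X$ defines the answers of $Q_2$ with domain $X$. Hence a graph, viewed as a structure on its own terms and the constants, falsifies $\Psi$ exactly when it violates containment.

Conversely, take a structure that falsifies $\Psi$. By the Löwenheim–Skolem theorem we may assume it is at most countable. Duplicating an element preserves equality-free sentences, so finitely many duplications make the constants distinct. Renaming elements to IRIs gives a graph, which is finite if the structure was. ∎

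Thus the procedure is always sound for $\sqsubseteq$. From now on we treat $var(S)$ as constants, so that $\Xi_S$ is a sentence of polynomial size. The procedure is complete on a class if every satisfiable $\Xi_S$ arising from that class has a finite model.

## 4. Completeness of the Modeling

### 4.1 At most one hidden variable, or no `optional`

A *CQ* is the existential closure of a pattern, and a *UCQ* is a disjunction of CQs. The first lemma covers the elementary cases.

**Lemma 4.1.** *A satisfiable Boolean combination of CQs has a finite model, and its satisfiability is in $\Sigma_2^p$.*

*Proof.* Guess truth values of the CQs that satisfy the combination. Form the union of the true CQs, with their variables replaced by fresh elements. This finite structure maps homomorphically into every structure that realizes the guess. So the guess is realizable exactly when no false CQ has a match in it, which is a coNP condition. ∎

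A *guarded negation* formula is built from atoms by $\wedge$, $\vee$, $\exists$ and two kinds of negation: $\neg\varphi$ where $\varphi$ has at most one free variable, and $\alpha\wedge\neg\varphi$ where the atom $\alpha$ contains all free variables of $\varphi$. Constants are allowed. Satisfiability of such sentences is in 2EXPTIME, and every satisfiable one has a finite model [8].

**Lemma 4.2.** *If $Q_2$ has at most one hidden variable, then $\Xi_S$ is a guarded negation sentence.*

*Proof.* The free variables of a subformula $Out(n)$ are hidden variables of $Q_2$, because the variables of $X$ have become constants. Every other negated subformula is a sentence. ∎

### 4.2 One rule with two body variables

In this subsection we study sentences $D\wedge\rho\wedge\neg q$, where $D$ is a finite graph, $q$ is a UCQ, and $\rho$ is a rule

$$\forall x\forall y\,\big(B(x,y)\Rightarrow\exists\bar z\,H(x,y,\bar z)\big)$$

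with patterns $B$ and $H$. The variables $x,y$ need not occur. Let $K\neq\emptyset$ be the finite set of constants. Write $B=A(x)\cup A'(y)\cup E(x,y)$, where $E$ consists of the triples that contain both variables and ground triples are put in $A$.

The *chase* $J$ is generated from the terms $K$ and the triples $D$. A pair $(a,b)$ of terms is a *trigger* if $B(a,b)\subseteq J$. Each trigger creates the *children* $f_z(a,b)$, $z\in\bar z$, and adds the corresponding instance of $H$. Its *bag* consists of $K$, $a$, $b$ and its children. The chase of several rules is defined in the same way, with separate function symbols for each rule. A chase is a model of its facts and rules, and maps homomorphically into every such model. So $D\wedge\rho\wedge\neg q$ is satisfiable exactly when $q$ is false in $J$.

**Definition 4.1 (Kind and shape).** The *kind* of a constant is the constant itself. The kind of any other term $t$ is the pair of truth values of $A(t)\subseteq J$ and $A'(t)\subseteq J$. The *shape* of a trigger $(a,b)$ consists of the kinds of $a$ and $b$ and the truth value of $a=b$.

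The next lemma shows that these few data control the chase.

**Lemma 4.3.** *Let $(a,b)$ and $(a',b')$ be triggers.*

1. *Let $E=\emptyset$. If $a,b$ have the same kinds as $a',b'$ respectively, then $f_z(a,b)$ and $f_z(a',b')$ have the same kind.*
2. *Let $E\ne\emptyset$, and let the triggers have the same shape. Then the natural bijection $\theta$ between their bags preserves kinds. A pair $(t,u)$ from the first bag that contains a child is a trigger if and only if $(\theta t,\theta u)$ is.*

*Proof.* (1) Put $t=f_z(a,b)$ and $t'=f_z(a',b')$. We show, by induction on the order of generation, that a triple of $J$ over $K\cup\{t\}$ that contains $t$ stays in $J$ when $t$ is replaced by $t'$. Symmetry then gives the claim.

Suppose $(a,b)$ generates the triple. The head triple in question can mention $x$ only if $a\in K$, and then $a'=a$. The same holds for $y$. So $(a',b')$ generates the required triple.

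Otherwise the triple is generated by a trigger that has $t$ as a component. Replace each component equal to $t$ by $t'$. By the induction hypothesis and $E=\emptyset$, the result is a trigger, and it generates the required triple.

(2) Extend $\theta$ to all formal terms by $\theta f_z(t,u)=f_z(\theta t,\theta u)$ for $f_z(t,u)\notin\{a,b\}$. Call a term *deep* if it is a child of $(a,b)$ or has one as a subterm. We show by induction that a triple of $J$ containing a deep term consists of deep terms and terms of $K\cup\{a,b\}$, and that its $\theta$-image is in $J$.

This is clear if $(a,b)$ generates the triple. Otherwise it is generated by a trigger $(t,u)$ with a deep component. Every triple of $E(t,u)$ contains both $t$ and $u$. So, by the induction hypothesis, each of $t,u$ is deep or lies in $K\cup\{a,b\}$, and $E(\theta t,\theta u)\subseteq J$. Also $A(\theta t)\subseteq J$, by the induction hypothesis if $t$ is deep and by equality of kinds if it is not. Likewise $A'(\theta u)\subseteq J$. Hence $(\theta t,\theta u)$ is a trigger, and it generates the $\theta$-image.

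By symmetry, $\theta$ preserves and reflects all triples over the bag that contain a child. Both claims follow. ∎

We use this to replace $\rho$ by rules that read their triggers from colours fixed in advance.

**Definition 4.2 (Scheme).** A scheme has a set $\Sigma$ of at most $2(|K|+4)^2+1$ colours, with a new predicate $P_s$ for each $s\in\Sigma$. It determines facts, rules and a UCQ $Bad$.

*Case $E=\emptyset$.* The scheme has $K\subseteq\Sigma$, a set of *active* pairs of colours, and colours $F(s,s',z)$. The facts are $D$ and $P_c(c)$ for $c\in K$. Each active pair gives the rule
$$P_s(x)\wedge P_{s'}(y)\Rightarrow\exists\bar z\,\Big(H\wedge\bigwedge_{z\in\bar z}P_{F(s,s',z)}(z)\Big).$$
$Bad$ is the disjunction of $q$ and the CQs $\exists xy\,(P_s(x)\wedge P_{s'}(y)\wedge B)$ for inactive pairs.

*Case $E\neq\emptyset$.* The scheme has a colour $stop$ and a colour $F(c,c')$ for all $c,c'\in K$. It also has colours $F(s,t,u)$ for the pairs $(t,u)$ over $K\cup\{x,y\}\cup\bar z$ with a component in $\bar z$. The facts are $D$ and $P_{F(c,c')}(c,c')$. Each $s\ne stop$ gives the rule
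$$P_s(x,y)\Rightarrow\exists\bar z\,\Big(H\wedge\bigwedge_{(t,u)}P_{F(s,t,u)}(t,u)\Big).$$
$Bad$ is $q\vee\exists xy\,(P_{stop}(x,y)\wedge B)$.

A scheme is *good* if $Bad$ is false in its chase.

**Lemma 4.4.** *$D\wedge\rho\wedge\neg q$ is satisfiable if and only if there is a good scheme. In that case it has a finite model.*

*Proof.* (⇒) The UCQ $q$ is false in $J$. If $E=\emptyset$, colour each term of $J$ by its kind. Being a trigger then depends only on the two colours, and we declare the colour pairs of triggers active. If $E\neq\emptyset$, colour each trigger by its shape and every other pair by $stop$. In both cases Lemma 4.3 lets us read $F$ off $J$. The coloured $J$ satisfies the facts and rules of the scheme and falsifies $Bad$. So the scheme is good.

(⇐) Let $E=\emptyset$. Take any model of the scheme that falsifies $Bad$, for example its chase, and restrict it to the coloured elements. Every pair that satisfies $B$ has active colours, so the result is a model of $D\wedge\rho\wedge\neg q$.

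Let $E\ne\emptyset$. By induction on the chase of the scheme, all pairs within a bag are coloured, where $K$ counts as the initial bag. A pair that satisfies $B$ occurs in one triple, hence in one bag, and its colour is not $stop$. So this chase satisfies $D\wedge\rho\wedge\neg q$.

It remains to find a finite model. If $E\ne\emptyset$, a triple of $E$ guards the inner negation in $\neg\exists xy\,(B\wedge\neg\exists\bar z\,H)$, and [8] applies.

If $E=\emptyset$, the rules of a good scheme are *joinless*: no variable occurs twice in a body. Gogacz and Marcinkowski [9, Theorem 3] prove that if finitely many facts and joinless rules have a model falsifying a UCQ, then they have a finite such model. Their format is reached by two steps that keep the rules joinless. First, replace each constant $c$ in a rule or CQ by a new variable $u_c$, with an extra body or CQ atom $C_c(u_c)$, and add the fact $C_c(c)$. Second, split the heads using auxiliary predicates. The restriction of the resulting finite model to its coloured elements is the model we need. ∎

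Goodness can be tested in coNP. The second half of the proof adapts the path-shortening argument of Johnson and Klug [10].

**Lemma 4.5.** *Deciding whether a UCQ holds in the chase of a given scheme is in NP.*

*Proof.* Suppose a CQ with $r$ atoms has a match. We show that polynomially many rule applications suffice to produce a match. These applications and the match can then be guessed.

*Case $E=\emptyset$.* Each term has exactly one colour. At most $|\Sigma|$ applications create a representative of every colour that occurs: apply a rule to existing representatives whenever this yields a new colour. Choose at most $r$ applications that produce the matched atoms. Replay them in their original order, replacing each argument that is neither a constant nor created by a chosen application by the representative of its colour. Colours are preserved, so the replay is legal, and it contains a homomorphic image of the match.

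*Case $E\ne\emptyset$.* A derivation is a tree. Its root holds the facts, and each other node applies a rule to an atom produced by its parent, creating fresh terms. Take a smallest derivation with a match. Mark the root, at most $r$ nodes that produce the matched atoms, and their lowest common ancestors. At most $2r+1$ nodes are marked. By minimality, the other nodes form non-branching paths between marked ones.

Consider such a path below a marked node $\alpha$. Label each of its nodes by its rule and its pair of arguments, replacing terms outside the bag of $\alpha$ by placeholders that record only whether the arguments are equal. Suppose $\beta$ and a lower node $\beta'$ have the same label. Put the subtree of $\beta'$ in the place of the subtree of $\beta$, renaming the arguments of $\beta'$ to those of $\beta$. The terms that change were created below $\alpha$ on this path, so they occur in no marked node outside the moved subtree. The match therefore survives, contradicting minimality. So each path has at most $|\Sigma|(|K|+|\bar z|+4)^2$ nodes. ∎

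### 4.3 Completeness

We can now prove the positive half of Table 1.

**Theorem 4.6 (Completeness).** *Procedure 3.1 is sound and complete for $\sqsubseteq$ on $\mathcal C(1,\infty)$, $\mathcal C(\infty,0)$ and $\mathcal C(2,1)$. Containment is in 2EXPTIME on $\mathcal C(1,\infty)$. It is in $\Pi_2^p$ on $\mathcal C(0,\infty)$, $\mathcal C(\infty,0)$ and $\mathcal C(2,1)$.*

*Proof.* For $\mathcal C(1,\infty)$, apply Lemma 4.2 and [8] to each of the exponentially many sentences $\Xi_S$.

For the other classes it suffices to show that a satisfiable $\Xi_S$ has a finite model and that its satisfiability is in $\Sigma_2^p$, since $S$ can be guessed. If $k=0$ or $m=0$, then $\Xi_S$ is a Boolean combination of CQs, and Lemma 4.1 applies.

Now let $Q_2$ have at most two hidden variables and a single child $c$ of the root. There are three cases.

- If $\Phi_X=\bot$ or $Out(c)=\bot$, then $\Phi_X$ is equivalent to $\bot$ or to a CQ, and Lemma 4.1 applies.
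- If neither $In(c)$ nor $Out(c)$ is $\bot$, then all of $new(c)$ is hidden. So $In(c)\vee Out(c)$ is a tautology, and Lemma 4.1 applies again.
- In the remaining case $In(c)=\bot$, and $\neg\Phi_X$ is a rule whose body variables are the hidden variables of the root. Lemmas 4.4 and 4.5 apply: guess a scheme and test that it is good. ∎

## 5. Lower Bounds

### 5.1 From rules to queries

Reading `optional` as a rule is the idea of Pichler and Skritek [4]. We need a version that adds no hidden variable and no `optional` to the super-query.

Let $\rho$ be a rule $B\Rightarrow\bigvee_{i=1}^m\exists\bar z_i\,H_i$, universally quantified over $var(B)$, where the sets $\bar z_i=var(H_i)\setminus var(B)$ are nonempty and disjoint. Let $D$ be a finite graph, and let $q$ be a pattern with variables renamed apart from $\rho$. A *countermodel* for $(D,\rho,q)$ is a graph $G\supseteq D$ that satisfies $\rho$ and has no match of $q$. Put $W=B\cup H_1\cup\dots\cup H_m$ and

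$$Q_2=\texttt{select }\bar z_1\dots\bar z_m\ \{B\texttt{ optional }H_1\ \dots\texttt{ optional }H_m\},$$
$$Q_1=\texttt{select }\bar z_1\dots\bar z_m\ \{D\texttt{ optional }(q\cup W)\}.$$

The query $Q_2$ depends only on $\rho$, and $(Q_1,Q_2)\in\mathcal C(|var(B)|,m)$.

**Lemma 5.1.** *If $W$ has a match in $D$, then the graphs violating the containment of $Q_1$ in $Q_2$ are exactly the countermodels for $(D,\rho,q)$.*

*Proof.* If $D\not\subseteq G$, then $Q_1$ has no answer. Let $D\subseteq G$. If $q$ has a match, then so does $q\cup W$. Every answer of $Q_1$ is then the restriction of a match of $W$, and hence an answer of $Q_2$.

If $q$ has no match, the only answer of $Q_1$ is the empty mapping. It is an answer of $Q_2$ exactly when some match of $B$ extends to no $H_i$, i.e. when $G$ violates $\rho$. ∎

### 5.2 One hidden variable and two operators `optional`

Lutz [11] proves that CQ entailment in the description logic $\mathcal{ALCI}$ is 2EXPTIME-hard. After the usual polynomial normalization, the problem reads as follows. The input is a nonempty finite set $\mathcal A$ of unary and binary facts, a constant-free CQ $q_0$, and universally closed axioms of the forms

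- (a) $\bigwedge_jA_j(x)\Rightarrow\bigvee_lA'_l(x)$,
- (b) $A(x)\wedge r(x,y)\Rightarrow A'(y)$,
- (c) $A(x)\Rightarrow\exists y\,(r(x,y)\wedge A'(y))$,

where $r$ is a binary predicate or its inverse. The question is whether $q_0$ holds in all models of $\mathcal A$ and the axioms.

**Theorem 5.2 (Hardness).** *Containment is 2EXPTIME-hard on $\mathcal C(1,2)$.*

*Proof.* By Theorem 4.6 we may work with $\sqsubseteq_\infty$. Add a unary predicate $Live$. Call $v$ a *node* if $flag(v,1)$ holds. The rule has body $B=\{flag(y,1)\}$ and heads $H_0,H_1$ with separate existential variables. The head $H_i$ contains

- $val(y,i)$;
- $has_A(y,v_A)$ and $flag(v_A,1)$, for each unary predicate $A$;
- $r(y,s_\alpha)$, $succ_\alpha(y,s_\alpha)$ and $flag(s_\alpha,1)$, for each axiom $\alpha$ of form (c), with its $r$.

Let $[A{=}i](x)$ abbreviate $\{has_A(x,v),val(v,i)\}$ with a fresh variable $v$, and let "$x$ live" abbreviate $[Live{=}1](x)$. The *forbidden patterns* are:

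- for (a): $x$ live, all $[A_j{=}1](x)$, and all $[A'_l{=}0](x)$;
- for (b): $x,y$ live, $[A{=}1](x)$, $r(x,y)$ and $[A'{=}0](y)$;
- for (c), two patterns: $x$ live, $[A{=}1](x)$ and $succ_\alpha(x,y)$, together with either $[A'{=}0](y)$ or $[Live{=}0](y)$;
- $q_0$, with all its variables live and each $A(x)$ replaced by $[A{=}1](x)$.

The graph $D_0$ uses new IRIs $t_0,t_1,e$ and contains

- the binary facts of $\mathcal A$, and $has_A(a,t_1)$ for each $A(a)\in\mathcal A$;
- $flag(a,1)$ and $has_{Live}(a,t_1)$, for each constant $a$ of $\mathcal A$;
- $flag(t_i,1)$ and $val(t_i,i)$, for $i=0,1$;
- the image of $W$ that sends $y$ and all $s_\alpha$ to $e$, and all $v_A$ to $t_0$.

We claim that $q_0$ is not entailed exactly when some $G\supseteq D_0$ satisfies the rule and has no match of a forbidden pattern into nodes.

Given such a $G$, let $A$ hold at a node $x$ if $[A{=}1](x)$ has a match into nodes. If it has none, the rule gives such a match of $[A{=}0](x)$. The absence of forbidden patterns then says that the live nodes form a model that falsifies $q_0$.

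Conversely, take a countable model $I$ with distinct constants that falsifies $q_0$, and let $Live$ hold throughout $I$. Start from $D_0$ and the binary facts of $I$. The nodes are $t_0,t_1,e$ and the elements of $I$, and the latter get value $0$. For each node $x$, add $has_A(x,t_1)$ if $I\models A(x)$ and $has_A(x,t_0)$ otherwise. For each node $x$ and axiom $\alpha$ of form (c), add $r(x,y)$ and $succ_\alpha(x,y)$, where $y$ is a witness if $I\models A(x)$ and $y=e$ otherwise. The rule holds. The live nodes carry exactly the structure $I$, and the chosen witnesses are correct, so no forbidden pattern matches. This proves the claim.

Finally we merge the forbidden patterns $q_1,\dots,q_n$, renamed apart, by a truth-table device in the style of [12]. To obtain $D$, add to $D_0$ a copy of each $q_j$ in which the variables are replaced by fresh IRIs $c$ with $flag(c,0)$. Also add fresh IRIs $d_1,\dots,d_n$ with $sel_j(d_j,1)$ and with $sel_j(d_l,0)$ for $l\ne j$. With new variables $d,b_1,\dots,b_n$, put
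$$q=\bigcup_j\big(q_j\cup\{flag(v,b_j):v\in var(q_j)\}\cup\{sel_j(d,b_j)\}\big).$$
In any $G\supseteq D$, a match of $q_j$ into nodes extends to a match of $q$, using $d_j$ and the copies of the other patterns.

Now add the new triples to the graph built from $I$. They create no node and none has a node as its subject, so the rule still holds. A match of $q$ would send $d$ to some $d_j$, and hence would match $q_j$ into nodes using only old triples, which is impossible.

So a countermodel exists exactly when $q_0$ is not entailed, and Lemma 5.1 applies. ∎

### 5.3 Two hidden variables and two operators `optional`

Call a rule $\rho$ *inseparable* if no algorithm does the following for all $(D,q)$ such that $W$ has a match in $D$: it halts, it says yes if $(D,\rho,q)$ has no countermodel, and it says no if $(D,\rho,q)$ has a finite one.

The first example colours all pairs of elements and lets the query inspect the resulting grid, an idea familiar from query answering with role negation [14]. We use the theorem of Gurevich and Koryakov [13]: the finite sets of Wang tiles that do not tile the plane are recursively inseparable from those that have a doubly periodic tiling.

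**Lemma 5.3.** *The rule with $B=\{type(x,Node),\,type(y,Node)\}$ and*
$$H_i=\{row(p_i,x),\ col(p_i,y),\ val(p_i,i),\ next(x,u_i),\ type(u_i,Node)\},\quad i=0,1,$$
*is inseparable.*

*Proof.* Let the tiles be $1,\dots,r$, and put $s=r+4$. Encode tile $t$ by the binary block on $\{0,\dots,s-1\}^2$ with ones exactly at $(0,0)$, $(1,0)$ and $(t+2,0)$. Call a binary $2s\times2s$ window *legal* if it occurs in the code of a correctly tiled $3\times3$ square. All windows in the code of a tiling are legal.

Conversely, suppose all windows of a binary quadrant are legal. In a code, two horizontally adjacent ones occur exactly at the origins of blocks, and every legal window contains such a pair. A legal window that starts at such a pair encodes a correct $2\times2$ square, so it has further pairs at offsets $(s,0)$ and $(0,s)$. By induction we decode a tiling of a quadrant, and by compactness the plane can be tiled.

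Let $D$ consist of
$$type(o,Node),\ type(o',Node),\ next(o,o'),\ row(e,o),\ col(e,o),\ val(e,0),\ val(e,1),$$
which give a match of $W$, and of $at_{ij}(\omega,\omega_{ij})$ for every illegal window $\omega$, used as an IRI. Let $q$ contain, for all $1\le i,j\le2s$,
$$next(x_{i-1},x_i),\ next(y_{j-1},y_j),\ row(p_{ij},x_i),\ col(p_{ij},y_j),\ val(p_{ij},b_{ij}),\ at_{ij}(w,b_{ij}).$$

In a countermodel, the rule gives an infinite $next$-walk $o=a_0,a_1,\dots$ and a bit for each pair $(a_i,a_j)$. Since $q$ has no match, the bits with $i,j\ge1$ form a quadrant with only legal windows. So the plane can be tiled.

Now suppose the code of a tiling has period $n$ in both directions. Extend $D$ by a $next$-cycle $\mathbb Z_n$ of elements of type $Node$, one of which is $o'$. Give each pair in $\mathbb Z_n^2$ its own element with that row, that column and the bit of the code. Give each pair involving $o$ its own element with both bits, using $e$ for $(o,o)$. The rule holds. The element $o$ has no predecessor, so a match of $q$ would exhibit an illegal window in the code. Hence this graph is a finite countermodel. ∎

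### 5.4 Three hidden variables and one operator `optional`

Here the rule has no disjunction, and every application adds the same triples. We make each application create one candidate cell for every transition of a cellular automaton. Further applications of the same rule unlock the correct candidate.

**The automaton.** Fix a Turing machine whose accepted and rejected inputs are recursively inseparable, and which erases its tape before rejecting. Encode it as a cellular automaton with a three-cell rule $\varphi$ and a blank $\sqcup$, where $\varphi(\sqcup,\sqcup,\sqcup)=\sqcup$. A symbol $acc$ appears exactly on acceptance, and everything becomes blank on rejection.

Split each step in two by $\delta(a,b)=(a,b)$ and $\delta((a,b),(b,c))=\varphi(a,b,c)$, identifying $(\sqcup,\sqcup)$ with $\sqcup$. Choosing the other values arbitrarily gives a fixed function $\delta:\Gamma^2\to\Gamma$.

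An initial configuration $u_0\dots u_n$, with $n\ge1$ and $u_0=u_n=\sqcup$, determines a table $\tau$ on $\mathbb N^2$:

- $\tau(i,j)=\circ$, a new symbol, if $i+j<n$;
- $\tau(n-j,j)=u_j$, and $\tau(i,0)=\tau(0,i)=\sqcup$ for $i\ge n$;
- $\tau(i+1,j+1)=\delta(\tau(i+1,j),\tau(i,j+1))$ if $i+j+1\ge n$.

For an accepted input, $acc$ occurs at a position of the third sort. For a rejected input, it never occurs and only finitely many entries are not blank.

**The rule.** Let $e_1=(1,0)$ and $e_2=(0,1)$. A *label* is an element of $(\Gamma\cup\{\circ\})\times\mathbb Z_3^2$, used as an IRI. Its second component is its *grade*. A *transition* is a pair of labels
$$t=\big((\beta,g+e_1),(\gamma,g+e_2)\big),\qquad\beta,\gamma\in\Gamma,$$
and its *result* is $d(t)=(\delta(\beta,\gamma),\,g+e_1+e_2)$.

We use four predicates $L,R,M,N$ and the abbreviations

$$\begin{aligned}
Left(s,o)&=\{L(s,o),M(s,o),N(s,o)\},&LPar(w,x)&=\{L(w,x),N(w,x),R(x,w),M(x,w)\},\\
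Right(s,o)&=\{R(s,o),M(s,o),N(s,o)\},&RPar(w,z)&=\{R(w,z),N(w,z),L(z,w),M(z,w)\}.
\end{aligned}$$

The predicates $M$ and $N$ act as two locks. In $LPar$ and $RPar$, the edge from $w$ to its parent lacks $M$, and the opposite edge lacks $N$.

**Definition 5.1 (Rule $\rho_3$).** The body is $B=Left(y,x)\cup Right(y,z)$. The head contains
$$M(x,z),\quad N(x,y),\quad N(z,y)\tag{$*$}$$
and, for each transition $t=(b,c)$ with its own existential variable $w_t$,
$$H_t=LPar(w_t,x)\cup RPar(w_t,z)\cup Left(b,w_t)\cup Left(c,w_t)\cup Right(d(t),w_t).$$
The goal pattern is $q=B\cup\{R((acc,0),y)\}$.

We call a match $(x,y,z)$ of $B$ a trigger, and say that $v$ *carries* a label $a$ if $Right(a,v)$ holds. The next lemma shows how the rule simulates one transition.

**Lemma 5.4.** *In a graph satisfying $\rho_3$, let $(x,y,z)$ be a trigger and $t=(b,c)$ a transition, where $x$ carries $b$ and $z$ carries $c$. Then there is a $w$ carrying $d(t)$ such that $(x,w,z)$ is a trigger and $Right(x,w)$ and $Left(z,w)$ hold.*

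*Proof.* Let $w$ be the witness for $w_t$. Then $(w,b,x)$ and $(w,c,z)$ are triggers, so $(*)$ gives $M(w,x)$ and $M(w,z)$. This makes $(x,w,z)$ a trigger, and $(*)$ gives the missing triples $N(x,w)$ and $N(z,w)$. ∎

The auxiliary triggers create candidates of their own, and so on without end. We must show that all of this can be folded into a finite graph without unlocking a wrong candidate.

**Definition 5.2 (Diagram).** A diagram is a finite set of *cells* with labels $\lambda(v)$, whose grades we write $g(v)$, and with two relations $\to_1,\to_2$ such that $v\to_iw$ implies $g(w)=g(v)+e_i$. It is *closed* if, whenever $t=(\lambda(x),\lambda(z))$ is a transition:

- (C1) if $y\to_1x$ and $y\to_2z$, then some $w$ has $x\to_2w$ and $z\to_1w$;
- (C2) if $x\to_2w$ and $z\to_1w$, then $\lambda(w)=d(t)$.

**Definition 5.3 (Graph $G(C)$ of a diagram $C$).** The *nodes* are the cells and the *dummies* $(t,\sigma,s)$, where $t$ is a transition, $\sigma\in\{\text{left},\text{right}\}$ and $s\in\mathbb Z_7$. Each node $w$ has a label, a set $req(w)$ of labels, and left and right parents.

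- For a cell $w$, the set $req(w)$ consists of all labels of grade $g(w)-e_1$ or $g(w)-e_2$. Its left parents are the cells $x\to_2w$, and its right parents are the cells $z\to_1w$.
- For a dummy $w=(t,\sigma,s)$ with $t=(b,c)$, put $\lambda(w)=d(t)$ and $req(w)=\{b,c\}$. A node is *eligible* for $w$ if it is a cell or a dummy $(t',\sigma',s')$ with $s-s'\in\{1,2,4\}$. The parents on side $\sigma$ are the eligible nodes whose label is not in $req(w)$. The parents on the other side are all eligible nodes.

The graph $G(C)$ consists of

1. $LPar(w,x)$ for each left parent $x$ of $w$, and $RPar(w,z)$ for each right parent $z$;
2. $Right(\lambda(w),w)$, and $Left(a,w)$ for $a\in req(w)$, for each node $w$;
3. $M(w,v)$ for all nodes with $\lambda(v)\in req(w)$;
4. $M(v,w)$ and $N(v,w)$ for all cells $v,w$;
5. $N(w,a)$ for all nodes $w$ and labels $a$.

The set $\{1,2,4\}$ defines the Paley tournament on $\mathbb Z_7$. Its differences cover $\mathbb Z_7$, so for any two nodes and any $t,\sigma$ there is an $s$ that makes both eligible for $(t,\sigma,s)$. It is also disjoint from its negative. Since $e_i+e_j\ne0$ in $\mathbb Z_3^2$ and cells have only cells as parents, *no two nodes, equal or distinct, are parents of each other*.

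**Lemma 5.5.** *For every diagram $C$, the body and head of $\rho_3$ have a joint match in $G(C)$, and no trigger of $G(C)$ has a dummy in the middle. If $C$ is closed, then $G(C)$ satisfies $\rho_3$.*

*Proof.* Let $(x,y,z)$ be a trigger. The terms $x,z$ are objects of $L$ and $R$, so they are nodes. For nodes $y,v$, the triple $N(y,v)$ holds only if $v$ is a parent of $y$ or both are cells.

*Case 1: $y$ is a dummy.* Then $x$ and $z$ are parents of $y$, so $y$ is a parent of neither. Hence $L(y,x)$ and $R(y,z)$ force $x$ to be a left parent and $z$ a right parent. For the same reason, $M(y,x)$ and $M(y,z)$ come from item 3. So $y$ has a parent with a label in $req(y)$ on both sides, contrary to Definition 5.3.

*Case 2: $y$ is a label.* Then $\lambda(z)=y\in req(x)$, and items 3 and 5 give $(*)$. Here $g(x)-g(z)\in\{e_1,e_2\}$.

*Case 3: $y$ is a cell.* Then $x,z$ are cells, and item 4 gives $(*)$. The triples $L(y,x)$ and $R(y,z)$ leave four possibilities:

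| | edges | $g(x)-g(z)$ |
|---|---|---|
| (i) | $y\to_1x,\ y\to_2z$ | $e_1-e_2$ |
| (ii) | $x\to_2y,\ z\to_1y$ | $e_1-e_2$ |
| (iii) | $y\to_1x,\ z\to_1y$ | $2e_1$ |
| (iv) | $x\to_2y,\ y\to_2z$ | $-2e_2$ |

It remains to find a witness for each $H_t$, where $t=(b,c)$. If $\lambda(x)\notin\{b,c\}$, take a dummy $(t,\text{left},s)$ for which $x$ and $z$ are eligible. If $\lambda(z)\notin\{b,c\}$, take $(t,\text{right},s)$ in the same way. Items 1 and 2 give $H_t$.

Otherwise $g(x)-g(z)\in\{0,\pm(e_1-e_2)\}$. This excludes Case 2 and possibilities (iii) and (iv). So the difference is $e_1-e_2$, which forces $\lambda(x)=b$ and $\lambda(z)=c$. If $C$ is closed, there is a cell $w$ with $x\to_2w$ and $z\to_1w$: use (C1) in (i), and $w=y$ in (ii). By (C2) we have $\lambda(w)=d(t)$, and so $b,c\in req(w)$. Again items 1 and 2 give $H_t$.

Finally, Case 2 did not use closedness, and it always occurs. Indeed, every label $(\sqcup,g)$ is carried by one dummy and requested by another. This gives the joint match. ∎

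We now combine the two directions.

**Lemma 5.6.** *The rule $\rho_3$ is inseparable.*

*Proof.* Given an input, define the *seed* diagram $C_0$. Its cells are the pairs $(p,g)$ with $p=(i,j)\in\mathbb N^2$, $i+j\le n$ and $g\in\mathbb Z_3^2$, labelled by $(\tau(p),g)$. Its edges are $(p,g)\to_i(p+e_i,g+e_i)$ whenever both ends are cells, and $(ne_i,g)\to_i(ne_i,g+e_i)$. Put $D=G(C_0)$. By Lemma 5.5, $W$ has a match in $D$.

*Suppose the input is accepted*, say $\tau(p_0)=acc$. Let $G\supseteq D$ satisfy $\rho_3$. We find elements $v_p$, $p\in\mathbb N^2$, such that $v_p$ carries $(\tau(p),\,p-p_0\bmod3)$, and $Left(v_p,v_{p+e_1})$ and $Right(v_p,v_{p+e_2})$ hold. Seed cells serve for the positions with $i+j\le n$. They also serve on the two axes, where we run around the cycles at $ne_1$ and $ne_2$. Every other $v_{p+e_1+e_2}$ is obtained, by induction on the coordinate sum, from Lemma 5.4 applied to $(v_{p+e_1},v_p,v_{p+e_2})$. In particular, $v_{p_0}$ carries $(acc,0)$ and is the middle of a trigger. So $q$ has a match, and there is no countermodel.

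*Suppose the input is rejected.* Choose $T>n$ with $\tau(i,j)=\sqcup$ whenever $i+j\ge T$. Define
$$f(i,j)=\begin{cases}(\min(i,T),\min(j,T)),&i,j\ge1,\\(\min(i,n),\min(j,n)),&\text{otherwise.}\end{cases}$$
Then $\tau\circ f=\tau$. Let $C$ have the cells $(f(p),g)$, labelled by $(\tau(p),g)$, and the edges $(f(p),g)\to_i(f(p+e_i),g+e_i)$. This diagram is finite and contains $C_0$, so $D\subseteq G(C)$. We check that it is closed, omitting the grades.

For (C1), let $y=f(p)=f(p')$, $x=f(p+e_1)$ and $z=f(p'+e_2)$. If $y$ lies on the second axis, then $f(p+e_2)=z$. Otherwise $f(p'+e_1)=x$. So we may assume $p=p'$, and $w=f(p+e_1+e_2)$ works.

For (C2), let $w=f(p)=f(p')$, $x=f(p-e_2)$ and $z=f(p'-e_1)$. A coordinate of $f(p)$ is zero exactly when that coordinate of $p$ is, so $p$ and $p'$ are off the axes. If $p=p'$, the recurrence for $\tau$ applies, because the symbols of $x$ and $z$ are not $\circ$. If $p\neq p'$, both have a coordinate at least $T$, and all three symbols are blank.

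By Lemma 5.5, $G(C)$ satisfies $\rho_3$. A match of $q$ would send $y$ to a node that has label $(acc,0)$ and is the middle of a trigger. That node would be a cell, but no cell has the symbol $acc$. So $G(C)$ is a finite countermodel. ∎

### 5.5 Incompleteness

The two rules give the negative half of Table 1.

**Theorem 5.7 (Incompleteness).** *For each $(k,m)\in\{(2,2),(3,1)\}$ there is a fixed query $Q_2$, with $k$ hidden variables and $m$ operators `optional`, for which the following holds, even for sub-queries with one `optional`.*

1. *Both $Q_1\sqsubseteq Q_2$ and $Q_1\sqsubseteq_\infty Q_2$ are undecidable.*
2. *No computable translation maps $Q_1$ to a FOL sentence that is valid exactly when $Q_1\sqsubseteq Q_2$. In particular, Procedure 3.1 is incomplete.*

*Proof.* Apply Lemma 5.1 to the rules of Lemmas 5.3 and 5.6. If there is no countermodel, both containments hold. If there is a finite one, both fail. Inseparability gives (1).

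Failure of $\sqsubseteq$ is recursively enumerable, by searching through finite graphs. Validity is also recursively enumerable. So a translation as in (2) would make $\sqsubseteq$ decidable, contradicting (1). ∎

## 6. Conclusions and Further Work

For literal-free, well-designed queries with conjunction, `optional` and an outermost `select`, we found the exact limit of complete first-order containment checking in terms of hidden variables and operators `optional`. The super-query can always hide one variable, although this raises the complexity to 2EXPTIME. It can hide two if it has a single `optional`, and any number if it has none. Beyond these bounds a fixed super-query already rules out every sound and complete reduction.

We have not determined whether the $\Pi_2^p$ bound is tight for $\mathcal C(1,1)$ and $\mathcal C(2,1)$. The lower bounds carry over to every larger fragment. The upper bounds have not been examined for the operators `filter`, `minus` and `graph`, which SpeCS also supports.
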